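# The Batch–Label Trade-off in Online Iterative RLHF with a General Preference Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many preference labels are needed to find an $\epsilon$-approximate Nash policy of the KL-regularized preference game when the labels are collected in $R$ batches. The guarantee of Ye et al. (2024) needs a number of batches linear in an eluder coefficient and a number of labels quadratic in it. Later work has faster rates but updates after every label.

Let $\eta^{-1}$ be the KL coefficient and $\kappa=\min\{\eta,1/\epsilon\}$. For $K$ responses and any realizable finite class $\mathcal P$, we show that
$$\widetilde O\Big(\Big(K+\frac{K^2}{R^5}\Big)\frac{\kappa\log|\mathcal P|}{\epsilon}\Big)$$
labels suffice. For $\eta\gtrsim\log K$, we prove a matching lower bound up to $R\approx\sqrt\kappa$, beyond which the second term disappears. Thus about $K^{1/5}$ batches are as good as full adaptivity. For structured classes, $K$ and $K^2$ can be replaced by design coefficients no larger than the eluder dimension, with decay $R^{-4}$ in place of $R^{-5}$.

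## 1 Introduction

*Reinforcement Learning from Human Feedback* (RLHF) tunes a language model using comparisons between its responses. The model is a policy $\pi$ that maps a prompt $x\in\mathcal X$ to a distribution over responses $a\in\mathcal A$. Prompts follow a distribution $d_0$, and training starts from a reference policy $\pi_0$. Since human preferences can be intransitive, we do not assume that they come from a reward.

**Definition 1 (General Preference Oracle).** There is an unknown $P^*:\mathcal X\times\mathcal A^2\to[0,1]$ with $P^*(x,a,b)+P^*(x,b,a)=1$. A query $(x,a,b)$ returns an independent label $y\sim\mathrm{Ber}(P^*(x,a,b))$.

Retraining a model and commissioning new annotations are both slow, so labels are gathered in a few large batches. Ye et al. [21] analyzed this protocol. Their main theorem finds an $\epsilon$-approximate Nash policy with $O(d_{\rm avg})$ batches and $\widetilde O(d_{\rm avg}^2\log|\mathcal P|/\epsilon^2)$ labels, where $d_{\rm avg}$ is an eluder coefficient of the model class $\mathcal P$.

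Logarithmic regret bounds have since been proved [11, 12, 19, 20]. After averaging the iterates, the best eluder-based bounds give $\widetilde O(\eta\, d_{\rm pt}\log|\mathcal P|/\epsilon)$ labels, where $d_{\rm pt}$ is a pointwise eluder dimension. These algorithms are fully sequential. Moreover, both complexity measures count *pairs* of responses, and both can be $\Omega(K^2)$ when there are $K$ responses.

We ask how many labels each additional batch saves. Our contributions are as follows.

- Under the hypothesis of Ye et al., one batch suffices, and the label count drops by a factor of $d_{\rm avg}$ (Theorem 1).
- Our main result gives a label bound for every batch budget $R$ (Theorem 2). At $R=1$ it already matches the sequential eluder bound. It then decreases polynomially in $R$, until the cost of covering pairs of responses is replaced by the cost of covering single responses.
- For $K$ responses, the resulting curve $K+K^2/R^5$ is optimal up to logarithmic factors (Theorem 3).

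| Result | Batches | Labels divided by $\log\lvert\mathcal P\rvert$ |
|---|---|---|
| Ye et al. [21] | $d_{\rm avg}$ | $d_{\rm avg}^2/\epsilon^2$ |
| Nan et al. [11] | one per label | $d_{\rm pt}\,\eta/\epsilon$ |
| Theorem 1 | $1$ | $d_{\rm avg}/\epsilon^2$ |
| Theorem 2, any class | any $R$ | $(u+d/R^4)\,\kappa/\epsilon$, where $u\le d\le d_{\rm pt}$ |
| Theorem 2, $K$ responses | any $R$ | $(K+K^2/R^5)\,\kappa/\epsilon$ |
| Theorem 3, lower bound | $R\lesssim\sqrt\kappa$ | $(K+K^2/R^5)\,\kappa/\epsilon$ |

*Table 1. Logarithmic factors are omitted. The coefficients $u$ and $d$ are given in Definition 3.*

## 2 Problem Formulation

We take $\mathcal X$ countable, $|\mathcal A|=K<\infty$, and $\pi_0$ of full support. The regularized game is
$$J(\pi^1,\pi^2)=\mathbb E_{x\sim d_0}\big[P^*(x,\pi^1,\pi^2)-\eta^{-1}\mathrm{KL}(\pi^1\|\pi_0)+\eta^{-1}\mathrm{KL}(\pi^2\|\pi_0)\big].$$
Here $P(x,\pi^1,\pi^2)=\mathbb E_{a\sim\pi^1,b\sim\pi^2}P(x,a,b)$, and all policies are evaluated at $x$.

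**Nash Equilibrium and Best Response.** The game has a unique equilibrium $(\pi_*,\pi_*)$, and its value is $1/2$ [10, 21]. At a fixed prompt, which we usually suppress, write
$$A=P^*(x,\cdot,\cdot)-\tfrac12,\qquad h(\nu)=\eta^{-1}\mathrm{KL}(\nu\|\pi_0),\qquad G_B(\nu,\pi)=\langle\nu,B\pi\rangle-h(\nu)+h(\pi).$$
The matrix $A$ is skew-symmetric. The best response to $\pi$ maximizes $G_A(\cdot,\pi)$ and is proportional to $\pi_0e^{\eta A\pi}$.

**Function Approximation.** We keep the assumption of [21].

**Assumption 1.** The learner knows a finite class $\mathcal P$ of preference functions that contains $P^*$.

**Learning Objective.** A policy $\pi$ is an $\epsilon$-approximate Nash policy if
$$\mathrm{Gap}(\pi):=\tfrac12-\min_{\pi'}J(\pi,\pi')=\mathbb E_{x\sim d_0}\max_\nu G_A(\nu,\pi)\le\epsilon .$$
A *design* $\rho$ assigns to each prompt a distribution over response pairs. A *batch* is a finite list of designs. Each design in the list is used on a fresh prompt $x\sim d_0$, and the labels are revealed when the batch ends. In [21], each batch repeats one product design $\pi^1\otimes\pi^2$. We allow mixtures of such designs.

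**Notations.** Throughout, $\eta\ge1$, $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$. We set
$$\kappa=\min\{\eta,1/\epsilon\},\quad L=\log\frac{|\mathcal P|}{\delta},\quad D=1+\min\{\eta,\log K\},\quad \iota=D+\log\frac3\epsilon .$$
For a matrix $\Delta$, let $\|\Delta\|_\infty$ be its largest absolute entry, and let
$$\|\Delta\|_\rho^2=\mathbb E_{(a,b)\sim\rho}\,\Delta(a,b)^2,\qquad [\Delta]_\mu^2=\max_a\mathbb E_{b\sim\mu}\,\Delta(a,b)^2 .$$
The squared Hellinger distance $H(\nu,\pi)=\sum_a(\sqrt{\nu(a)}-\sqrt{\pi(a)})^2$ is at most $\min\{2,\mathrm{KL}(\nu\|\pi)\}$. The letters $c$ and $C$ denote positive absolute constants.

## 3 Improved Algorithm in the Single-Batch Setting

### 3.1 Setup

We begin with the complexity measure of Ye et al.

**Definition 2 (Information Ratio and Eluder Coefficient [21]).** Given policy pairs $(\pi^1_s,\pi^2_s)_{s<t}$, let
$$\Gamma_t(\pi^1,\pi^2)^2=\max_{P,P'\in\mathcal P}\frac{\big(\mathbb E_x(P-P')(x,\pi^1,\pi^2)\big)^2}{\lambda+\sum_{s<t}\mathbb E_x\|P-P'\|^2_{\pi^1_s\otimes\pi^2_s}} .$$
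Then $d_{\rm avg}(\lambda,T)$ is the supremum, over policy sequences, of $\sum_{t\le T}\min\{1,\Gamma_t(\pi_t^1,\pi_t^2)^2\}$.

In [21], $P'$ is the current estimate. Their number of batches is fixed before any data are seen, so we read the definition as a worst case over that estimate. Their Theorem 2 takes
$$\lambda=\epsilon^2/9,\qquad T_0=\min\{T\ge1:T\ge2d_{\rm avg}(\lambda,T)\},$$
and uses $T_0$ batches with $18T_0^2\log(2T_0|\mathcal P|/\delta)/\epsilon^2$ labels in total.

### 3.2 Learning with a Planned Design

The information ratio does not involve the labels. Exploration can therefore be planned in advance, as in experiment planning for contextual bandits [14]. As in [21], this algorithm evaluates expectations under $d_0$.

> **Algorithm 1: Planned Equilibrium Learning**
>
> 1. For $t=1,2,\dots$, choose a pair with $\Gamma_t(\pi^1_t,\pi^2_t)^2>1/2$. Stop when there is none.
> 2. In one batch, collect $\lceil2L/\epsilon^2\rceil$ labels from each chosen pair.
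> 3. Output the Nash policy of the least-squares estimate $\hat P\in\mathcal P$.

**Theorem 1.** *Under Assumption 1, Algorithm 1 uses one batch and at most $T_0\lceil2L/\epsilon^2\rceil$ labels. With probability at least $1-\delta$, its output is an $\epsilon$-approximate Nash policy.*

The proof is in Appendix A. The theorem shows that the eluder coefficient does not capture the benefit of interaction, so we turn to a finer measure.

## 4 Iterative RLHF with a Batch Budget

### 4.1 Setup of Iterative RLHF

To evaluate a policy $\mu$, it is enough to compare every response with samples from $\mu$. This can be much cheaper than comparing all pairs.

**Definition 3 (Design Coefficients).** Let $\mathcal C$ be $\mathcal P$ or its convex hull. Put $\mathcal C_x=\{P(x,\cdot,\cdot)-\frac12:P\in\mathcal C\}$. For $\lambda>0$, and with $\Delta$ ranging over differences of elements of $\mathcal C_x$, define
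$$d=\sup_x\min_\rho\max_\Delta\frac{\|\Delta\|_\infty^2}{\lambda+\|\Delta\|_\rho^2},\qquad u=\sup_{x,\mu}\min_\rho\max_\Delta\frac{[\Delta]_\mu^2}{\lambda+\|\Delta\|_\rho^2}.$$
We write $\rho_0$ and $\rho^\mu$ for minimizing designs, which exist by compactness.

The pointwise eluder dimension, in the form used in [19, 20] with regularizer $1$, is
$$d_{\rm pt}(n)=\sup_{\zeta_1,\dots,\zeta_n\in\mathcal X\times\mathcal A^2}\ \sum_{i\le n}\max_{P,P'\in\mathcal P}\frac{(P-P')(\zeta_i)^2}{1+\sum_{j<i}(P-P')(\zeta_j)^2}.$$

**Example 1.** The following bounds are verified in Appendix B.4.

1. For every class and every $\lambda$, we have $u\le\min\{d,K\}$ and $d\le K^2$.
2. For $\mathcal C=\mathcal P$ and $\lambda=1/n$, we have $d\le d_{\rm pt}(n)$.
3. Suppose every $P\in\mathcal P$ has the form $\frac12+\phi(x,a)^\top\Theta\phi(x,b)$ with known features in $\mathbb R^r$. Then $u\le r$ and $d\le r^2$, also for the convex hull.
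4. There are classes for which both $T_0$ and $d_{\rm pt}(K^2)$ are $\Omega(K^2)$.

### 4.2 Learning with Stable Estimates

**Estimation.** Number the samples $(\zeta_i,y_i)$ consecutively across all batches. Let $F_i$ be the average of $P\in\mathcal P$ with weights proportional to $\exp(-\frac12\sum_{i'<i}(P(\zeta_{i'})-y_{i'})^2)$. After batch $j$, let $\bar A_j$ be the average of $F_i-\frac12$ over the indices $i$ in that batch. We write $\|\cdot\|_j$ for $\|\cdot\|_{\rho_j}$, where $\rho_j$ is the design of batch $j$.

For $j\ge1$, the $j$-th call $\mathrm{Est}(\mu)$ collects $m$ labels from $\rho_j=\frac12(\rho_0+\rho^\mu)$. At each prompt, it returns
$$B_j\in\arg\min_{B\in\mathcal C_x}\|B-\bar A_j\|_j^2\qquad\text{if }\mathcal C=\mathcal P,\tag{1}$$
$$B_j\in\arg\min_{B\in\mathcal C_x}\Big\{\|B-B_{j-1}\|_0^2+\tfrac1T\|B-\bar A_j\|_j^2\Big\}\qquad\text{if }\mathcal C=\operatorname{conv}\mathcal P.\tag{2}$$

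**Policy updates.** All policies and step sizes below are defined separately at each prompt. They can be computed on demand from the stored estimates, so $d_0$ need not be known.

> **Algorithm 2: Damped Equilibrium Learning with Stable Estimates**
>
> **Input:** $\mathcal C$, a sample size $n$, and a batch budget $R\ge70\iota$.
>
> Set $T=\lfloor(R-1)/2\rfloor$, $m=\lceil n/T\rceil$, $\ell=\log(1+D/(\eta\epsilon))$ and $\gamma=64\eta\ell/T$.
>
> Collect batch $0$, consisting of $mT$ labels from $\rho_0$. Set $B_0=\bar A_0$, $z_1=\frac12(\pi_0+\mathrm{Unif}(\mathcal A))$ and $\gamma_1=\gamma$.
>
> For $t=1,\dots,T$:
>
> 1. Let $B_{2t-1}=\mathrm{Est}(z_t)$.
> 2. Find $\pi_t$ such that $\pi_t=\arg\max_\nu\{\langle\nu,B_{2t-1}\pi_t\rangle-h(\nu)-\gamma_t^{-1}\mathrm{KL}(\nu\|z_t)\}$.
> 3. Let $B_{2t}=\mathrm{Est}(\frac12(z_t+\pi_t))$, $\Delta_t=B_{2t}-B_{2t-1}$ and $s_t=\|\Delta_t\|_\infty$.
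> 4. Set $\alpha_t=\min\{\gamma_t,\,1/(48s_tH(\pi_t,z_t))\}$ and $\beta_t=\alpha_t/\gamma_t$, with $1/0=\infty$.
> 5. Let $z_{t+1}$ maximize
> $$\Psi_t(\nu)=\alpha_t\langle\nu,\Delta_t\pi_t\rangle-(1-\beta_t)\mathrm{KL}(\nu\|z_t)-\big(\beta_t+\tfrac{\alpha_t}{2\eta}\big)\mathrm{KL}(\nu\|\pi_t).$$
> 6. If $\alpha_t=\gamma_t$ (a *full* step), set $\gamma_{t+1}=\min\{2\gamma_t,\gamma\}$. Otherwise (a *damped* step), set $\gamma_{t+1}=\gamma_t/2$.
>
> **Output:** $\hat\pi\propto\sum_t\alpha_t\Lambda_{t-1}\pi_t$, where $\tau_t=\sum_{i\le t}\alpha_i$ and $\Lambda_t=\exp\big(\min\{\tau_t,\tau_T/2\}/(4\eta)\big)$.

Step 2 has a solution by Brouwer's theorem. It is the equilibrium of a KL-regularized game whose reference policy is a geometric mixture of $\pi_0$ and $z_t$.

If $R<70\iota$, we use a single batch of $n$ labels from $\rho_0$ instead. We compute $B_0$ by the projection (1) with $j=0$, and output the regularized equilibrium of $B_0$.

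**Theorem 2 (Main Result).** *Let Assumption 1 hold and let $R\ge1$. Take either $(\mathcal C,p)=(\mathcal P,4)$ or $(\mathcal C,p)=(\operatorname{conv}\mathcal P,5)$. Let $u$ and $d$ be the coefficients of $\mathcal C$ at $\lambda=1/(nR^{p-4})$. Suppose that*
$$n\ \ge\ C\Big(u+d\min\Big\{1,\Big(\frac{\iota}{R}\Big)^{p}\Big\}\Big)\frac{\kappa\log(|\mathcal P|/\delta)}{\epsilon}.$$
*Then the procedure above uses at most $R$ batches and $3n+2R$ labels, and $\mathrm{Gap}(\hat\pi)\le\epsilon$ with probability at least $1-\delta$. If $R\ge1400\,\iota\sqrt\kappa$, the term containing $d$ may be omitted.*

The proof is in Appendix B. By Example 1(2), the choice $p=4$ never needs $n$ larger than $O(d_{\rm pt}(n)\kappa L/\epsilon)$. By Example 1(1), the choice $p=5$ gives
$$n=O\big((K+K^2\iota^5/R^5)\,\kappa L/\epsilon\big)$$
for *every* finite class. In particular, $O(\iota K^{1/5})$ batches and $O(K\kappa L/\epsilon)$ labels always suffice. On the class of Example 1(4), the theorem of Ye et al. prescribes $\Omega(K^2)$ batches and $\Omega(K^4L/\epsilon^2)$ labels.

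**Key Ideas.** After all responses have been compared with $z_t$, skew-symmetry makes the estimate accurate on pairs in which *either* response is covered by $z_t$. The remaining error is a product of two squared Hellinger distances (Lemma 2).

The update (2) keeps the estimates accurate while bounding their total squared movement $\sum_ts_t^2$ independently of $T$ (Lemma 1). A damped step uses $\Omega(1/(\gamma_ts_t))$ of a KL potential of size about $\iota$. If a constant fraction of the steps are damped, Hölder's inequality over those steps gives
$$T^{5/2}\lesssim\Big(\sum\gamma_t\Big)\Big(\sum\frac1{\gamma_ts_t}\Big)\Big(\sum s_t^2\Big)^{1/2}.$$
The total step length therefore grows like $T^{5/2}$, which produces the fifth power in the label count.

## 5 Lower Bound for Iterative RLHF

Let $\bar\epsilon=\max\{\epsilon,\eta^{-1}\log K\}$, so that $1/\bar\epsilon\ge\kappa/\log K$ for $K\ge3$.

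**Theorem 3.** *Let $k\ge2$ and $M\ge K^{12}$ be integers, with $k^2\le\min\{K/128,\,1/(192\bar\epsilon)\}$. There is a problem with $K$ responses, uniform $\pi_0$, known $d_0$ and $|\mathcal P|\le M^k$ for which the following holds. Suppose a learner uses at most $N$ labels and, for every $P^*\in\mathcal P$, outputs an $\epsilon$-approximate Nash policy with probability at least $1/2$.*

*(a) If $k=2$, then, whatever the number of batches,*
$$N\ge c\,K\,\frac{\log(M^k)}{\bar\epsilon\,\epsilon}.$$

*(b) If the learner uses at most $R=k-2$ batches, then*
$$N\ge c\,\frac{K^2}{(R+2)^5}\cdot\frac{\log(M^k)}{\bar\epsilon\,\epsilon}.$$

When $R\gtrsim\sqrt K$, we have $K^2/R^5=O(K)$ and part (a) is enough. Hence, for $\eta\ge C\log K$, small $\epsilon$ and sufficiently large classes, Theorems 2 and 3 determine the minimax label complexity up to logarithmic factors:
$$N^*(R)=\begin{cases}\widetilde\Theta\big((K+K^2/R^5)\,\kappa\log|\mathcal P|/\epsilon\big),&R\le c\sqrt{\kappa/\log K},\\[2pt] \widetilde\Theta\big(K\,\kappa\log|\mathcal P|/\epsilon\big),&R\ge C\iota\sqrt\kappa .\end{cases}$$

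The hard instance hides a path of responses, and each batch reveals one more edge. With a single prompt, a learner could find a late edge by luck and follow the path from there. We prevent this by letting each prompt hash a set of shared secret keys into its own path. The proof is in Appendix C.

## 6 Related Work

**Theoretical Study of RLHF under General Preferences.** The unregularized problem goes back to Dudík et al. [4]. Saha and Krishnamurthy [16] obtain regret of order $\sqrt{KN\log|\mathcal P|}$ for it over $N$ sequential rounds. Munos et al. [10] introduced the regularized game, and Ye et al. [21] studied its statistical complexity.

Wu et al. [20] proved logarithmic regret with factors exponential in $\eta$. Nayak et al. [12] avoid those factors for linear games, and Nan et al. [11] do so for general classes. Wang et al. [19] also analyze a UCB method, and give an eluder-free bound for greedy sampling that scales with $\eta e^{3\eta}$. Lee et al. [9] treat bilinear preferences under a coverage condition. The use of KL curvature to square the estimation error comes from this line of work. These papers control cumulative regret, whereas we control only the final policy.

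**Learning with Limited Adaptivity.** Theorem 1 and Example 1(2) adapt the greedy planning argument of Pacchiano et al. [14]. Batched dueling bandits with a Condorcet winner are studied in [1]. Qiao and Wang [15] learn zero-sum games in very few batches, with bounds that depend on the number of action pairs.

**Algorithms for Zero-Sum Games.** Our update builds on mirror-prox [13] and on hybrid projection–proximal methods [17]. Tiapkin et al. [18] apply proximal steps to Nash learning. Damping, combined with doubling and halving of the step size, follows Carmon et al. [2]. Charging failed steps to the Frobenius error of a learned matrix appears in Jiang et al. [5] and Karmarkar et al. [6]. The latter obtain $\widetilde O(\epsilon^{-2/3})$ exact matrix–vector products, matching a lower bound of Kornowski and Shamir [8]. Hidden chains are a standard device in lower bounds on adaptivity, and the estimator $F_i$ is the classical exponentially weighted forecaster [3].

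## 7 Conclusion

For general preferences over $K$ responses, the extra labels needed because of batching decay as the fifth power of the number of batches, and this power is optimal. Three questions remain. In terms of the coefficient $d$ of a nonconvex class, we only show that the best exponent lies between $4$ and $5$. Our bounds leave a logarithmic window around $R=\sqrt\kappa$. Finally, the algorithms are information-theoretic, and we make no claim about their computational cost.

## A Proofs for the Single-Batch Setting

**Proof of Theorem 1.** If Step 1 chose $T_0$ pairs, the sum in Definition 2 would exceed $T_0/2\ge d_{\rm avg}(\lambda,T_0)$, which is impossible. So it stops with fewer than $T_0$ pairs.

By Lemma 5(a) in Appendix D, with probability at least $1-\delta$,
$$\sum_s\mathbb E_x\|\hat P-P^*\|^2_{\pi^1_s\otimes\pi^2_s}\le\tfrac32\epsilon^2 .$$
The stopping rule then gives, for every pair of policies,
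$$\big(\mathbb E_x(\hat P-P^*)(x,\pi^1,\pi^2)\big)^2\le\tfrac12\big(\tfrac19+\tfrac32\big)\epsilon^2\le\epsilon^2 .$$
Under $\hat P$, the output has regularized value at least $1/2$ against every opponent. Under $P^*$, its value is therefore at least $1/2-\epsilon$. ∎

## B Proofs for the Iterative Setting

In Lemmas 1–4 we fix a prompt and all the data, so these lemmas are deterministic. Since $R\ge70\iota$, we have $T\ge32\iota$ and $T\ge R/3$. Define
$$\sigma^2=\|A-\bar A_0\|_0^2+\frac1T\sum_{j=1}^{2T}\|A-\bar A_j\|_j^2,\qquad \xi_t^2=[\Delta_t]_{z_t}^2+[A-B_{2t}]_{\pi_t}^2,$$
$$V=\frac1T\sum_{t=1}^T\xi_t^2,\qquad Q=\sum_{t=1}^Ts_t^2 .$$

### B.1 Accuracy and Stability of the Estimates

**Lemma 1.** *We have $V\le48u(\lambda+\sigma^2)$. Under (1), $Q\le16dT(\lambda+\sigma^2)$. Under (2), $Q\le d(T\lambda+\sigma^2)$.*

*Proof.* For $j\ge1$, the design $\rho_j$ gives weight one half to each of $\rho_0$ and $\rho^{\mu_j}$, where $\mu_j$ is the argument of the $j$-th call.

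Under (1), the fact that $A\in\mathcal C_x$ gives $\|A-B_j\|_j\le2\|A-\bar A_j\|_j$. Hence $\|A-B_j\|_\infty^2\le d(\lambda+8\|A-\bar A_j\|_j^2)$. The bound on $Q$ follows from $Q\le2\sum_{j=1}^{2T}\|A-B_j\|_\infty^2$.

Under (2), $B_j$ minimizes a convex quadratic $\Phi$ over a convex set that contains $A$. First-order optimality gives
$$\Phi(A)\ge\Phi(B_j)+\|A-B_j\|_0^2+\tfrac1T\|A-B_j\|_j^2 .$$
Consequently,
$$\|B_j-B_{j-1}\|_0^2+\tfrac1T\|A-B_j\|_j^2\le\|A-B_{j-1}\|_0^2-\|A-B_j\|_0^2+\tfrac1T\|A-\bar A_j\|_j^2 .$$
The right-hand sides sum to at most $\sigma^2$. Since $s_t^2\le d(\lambda+\|\Delta_t\|_0^2)$, we get $Q\le d(T\lambda+\sigma^2)$.

In both cases, $\sum_{j\ge1}\|A-B_j\|_j^2\le4T\sigma^2$, and so
$$\sum_{j\ge1}[A-B_j]_{\mu_j}^2\le uT(2\lambda+8\sigma^2).$$
Finally, $z_t=\mu_{2t-1}$ and $z_t,\pi_t\le2\mu_{2t}$. Thus
$$\xi_t^2\le2[A-B_{2t-1}]^2_{\mu_{2t-1}}+6[A-B_{2t}]^2_{\mu_{2t}},$$
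which gives the bound on $V$. ∎

### B.2 Analysis of the Policy Updates

**Lemma 2.** *For every skew-symmetric $\Delta$ and all distributions $\nu,\pi,z$,*
$$\langle\nu,\Delta\pi\rangle\le16\|\Delta\|_\infty H(\nu,z)H(\pi,z)+6[\Delta]_z\sqrt{H(\nu,\pi)} .$$

*Proof.* Put $X_{ab}=\nu(a)\pi(b)$. By skew-symmetry,
$$\langle\nu,\Delta\pi\rangle=\sum_{(a,b):\,X_{ab}>X_{ba}}\Delta(a,b)(X_{ab}-X_{ba}).$$
Let $U_\nu=\{a:\nu(a)>4z(a)\}$, and define $U_\pi$ in the same way. On $U_\nu$ we have $(\sqrt\nu-\sqrt z)^2\ge\nu/4$, so $\nu(U_\nu)\le4H(\nu,z)$. Likewise, $\pi(U_\pi)\le4H(\pi,z)$. The pairs in $U_\nu\times U_\pi$ therefore contribute at most the first term of the claim.

Every other pair satisfies $X_{ab}\le4z(a)\pi(b)+4\nu(a)z(b)$. Since $\Delta(a,b)^2$ is symmetric in $a$ and $b$, the sum of $X_{ab}\Delta(a,b)^2$ over these pairs is at most $8[\Delta]_z^2$. Also,
$$\sum_{X_{ab}>X_{ba}}\big(\sqrt{X_{ab}}-\sqrt{X_{ba}}\big)^2=1-\Big(\sum_a\sqrt{\nu(a)\pi(a)}\Big)^2\le H(\nu,\pi).$$
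Now use $X_{ab}-X_{ba}\le2\sqrt{X_{ab}}(\sqrt{X_{ab}}-\sqrt{X_{ba}})$ and the Cauchy–Schwarz inequality. These pairs contribute at most $2\sqrt8\,[\Delta]_z\sqrt{H(\nu,\pi)}$. ∎

**Lemma 3.** *Let $\varphi_t=18\min\{\eta\xi_t^2,\xi_t\}$. For every $\nu$,*
$$\alpha_tG_A(\nu,\pi_t)+\tfrac{\beta_t}2H(\pi_t,z_t)\le\mathrm{KL}(\nu\|z_t)-\big(1+\tfrac{\alpha_t}{2\eta}\big)\mathrm{KL}(\nu\|z_{t+1})+\alpha_t\varphi_t .$$

*Proof.* Drop the index $t$, and write $B=B_{2t-1}$, $B'=B_{2t}$ and $z^+=z_{t+1}$. Apply Lemma 6 to Step 2 and use $\langle\pi,B\pi\rangle=0$. This gives
$$\alpha G_B(\nu,\pi)=\beta\,\mathrm{KL}(\nu\|z)-\beta\,\mathrm{KL}(\pi\|z)-(\beta+\alpha/\eta)\mathrm{KL}(\nu\|\pi).$$
Since $A=B+\Delta+(A-B')$, we obtain
$$\alpha G_A(\nu,\pi)=\mathrm{KL}(\nu\|z)-\beta\,\mathrm{KL}(\pi\|z)+\Psi(\nu)+\alpha\Big(\langle\nu,(A-B')\pi\rangle-\frac{\mathrm{KL}(\nu\|\pi)}{2\eta}\Big).\tag{3}$$

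The vector $(A-B')\pi$ has mean zero under $\pi$, and its entries are at most $[A-B']_\pi$ in absolute value. By Pinsker's inequality, the last parenthesis in (3) is at most $\min\{\eta[A-B']_\pi^2,\ [A-B']_\pi\}$.

By Lemma 6 again,
$$\Psi(\nu)=\Psi(z^+)-\big(1+\tfrac\alpha{2\eta}\big)\mathrm{KL}(\nu\|z^+).$$
Lemma 2 and the choice of $\alpha$ give
$$\alpha\langle z^+,\Delta\pi\rangle\le\tfrac13H(z^+,z)+6\alpha[\Delta]_z\sqrt{H(z^+,\pi)} .$$
The triangle inequality for $\sqrt H$ implies $H(z^+,z)\le3H(z^+,\pi)+\frac32H(\pi,z)$. Hence
$$\tfrac13H(z^+,z)\le(1-\beta)H(z^+,z)+\beta H(z^+,\pi)+\tfrac\beta2H(\pi,z).$$
Using $\mathrm{KL}\ge H$ in the definition of $\Psi$, we conclude that
$$\Psi(z^+)\le\tfrac\beta2H(\pi,z)+\alpha\max_{0\le y\le\sqrt2}\Big(6[\Delta]_z\,y-\frac{y^2}{2\eta}\Big)\le\tfrac\beta2H(\pi,z)+\alpha\min\{18\eta[\Delta]_z^2,\ 9[\Delta]_z\}.$$
Substitute these bounds into (3), and use $\mathrm{KL}(\pi\|z)\ge H(\pi,z)$. ∎

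**Lemma 4.** *The output of Algorithm 2 satisfies*
$$g:=\max_\nu G_A(\nu,\hat\pi)\le\frac\epsilon2+C\kappa\Big(V+\frac{\iota^4Q}{T^5}\Big).$$
*If $T\ge450\,\iota\sqrt\kappa$, the term containing $Q$ may be omitted.*

*Proof.* Let $S=\gamma T=64\eta\ell$, $\tau=\tau_T$ and $Y=\sum_t\alpha_t\varphi_t$. Since $D\le2\eta$, we have $\ell\le\iota$. We also have $\eta\ell\le D/\epsilon$. Therefore $S\le64\kappa\iota$ and $\gamma\le2\kappa$. From $\alpha_t\le\gamma$ and the Cauchy–Schwarz inequality,
$$Y\le18\min\{\eta SV,\ \sqrt{\tau SV}\}.\tag{4}$$
Every best response $\nu$, including $\pi_*$, satisfies $\nu\le e^\eta\pi_0$. Thus $\nu\le2\min\{e^\eta,K\}z_1$, and $\mathrm{KL}(\nu\|z_1)\le D$.

Since $\alpha_t\le2\eta$, we have $\Lambda_t\le(1+\frac{\alpha_t}{2\eta})\Lambda_{t-1}\le2\Lambda_{t-1}$. The steps with $\tau_t\ge\tau/2$ have total length at least $\tau/2$, so
$$\sum_t\alpha_t\Lambda_{t-1}\ge\Lambda_T\tau/4 .$$
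Multiply Lemma 3 by $\Lambda_{t-1}$ and sum over $t$, taking $\nu$ to be the best response to $\hat\pi$. The KL terms telescope. Because $G_A(\nu,\cdot)$ is convex,
$$g\le\frac{4\,(De^{-\tau/(8\eta)}+Y)}{\tau}.\tag{5}$$
We distinguish three cases.

*Case 1: $\tau\ge S/4$.* Since $D/\eta=\epsilon(e^\ell-1)$, the first term of (5) is at most $\epsilon(e^\ell-1)e^{-2\ell}/(4\ell)\le\epsilon/4$. By (4), the second is at most $288\min\{\eta V,\sqrt V\}\le\epsilon/4+C\kappa V$.

*Case 2: $Y>\iota$.* By (4) and (5),
$$g\le\frac{8Y}\tau\le\frac{8Y^2}{\iota\tau}\le\frac{CSV}\iota\le C\kappa V .$$

*Case 3: $\tau<S/4$ and $Y\le\iota$.* We have $G_A(\pi_*,\pi_t)=-G_A(\pi_t,\pi_*)\ge0$. At a damped step, $\beta_tH(\pi_t,z_t)/2=1/(96\gamma_ts_t)$. Summing Lemma 3 with $\nu=\pi_*$ therefore gives
$$\sum_{t\text{ damped}}\frac1{\gamma_ts_t}\le96(D+Y)\le192\iota .\tag{6}$$

Because $s_t\le1$ and $H\le2$, a step can be damped only if $\gamma_t>1/96$. So the number of halvings exceeds the number of doublings by at most $\log_2(384/\epsilon)\le8\iota\le T/4$. Because $\tau<\gamma T/4$, fewer than $T/4$ steps are full steps with $\gamma_t=\gamma$. Every other step is a halving or a doubling, so there are at least $T/4$ doublings.

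Each doubling from $\gamma'$ to $2\gamma'$ is a full step of length $\gamma'$. It can be matched with its own earlier halving from $2\gamma'$ to $\gamma'$. This yields a set $I$ of at least $T/4$ damped steps with $\sum_{t\in I}\gamma_t\le2\tau$. By Hölder's inequality and (6),
$$\frac T4\le\sum_{t\in I}\gamma_t^{2/5}(\gamma_ts_t)^{-2/5}(s_t^2)^{1/5}\le(2\tau)^{2/5}(192\iota)^{2/5}Q^{1/5}.$$
Equivalently,
$$T^{5/2}\le12288\,\iota\,\tau\sqrt Q.\tag{7}$$
Now (5) and (7) give
$$g\le\frac{8\iota}\tau\le\frac{2\iota S}{\tau^2}\le\frac{C\kappa\iota^4Q}{T^5}.$$

Finally, in Case 3 we have $Q\le T$ and $\tau<16\kappa\iota$, so (7) forces $T<450\,\iota\sqrt\kappa$. This proves the last claim. ∎

### B.3 Proof of Theorem 2

Suppose first that $R\ge70\iota$. Algorithm 2 uses $2T+1\le R$ batches and $3mT\le3n+2R$ labels. By Lemma 5(b), with probability at least $1-\delta$,
$$\mathbb E_x\sigma^2\le\frac{6L}{mT}\le\frac{6L}n .$$
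On this event, Lemma 1, the choice of $\lambda$ and $L\ge\log2$ give
$$\mathbb E_xV\le\frac{CuL}n,\qquad \mathbb E_xQ\le\frac{CdT^{5-p}L}{n}.$$
The bound of Lemma 4 is affine in $V$ and $Q$, so we can average it over prompts:
$$\mathrm{Gap}(\hat\pi)\le\frac\epsilon2+\frac{C\kappa L}n\Big(u+\frac{d\iota^4}{T^p}\Big).$$
Since $T\ge R/3$, this is at most $\epsilon$ under the stated condition on $n$. If $R\ge1400\,\iota\sqrt\kappa$, the last claim of Lemma 4 removes the term containing $d$.

Now suppose that $R<70\iota$, and put $E=A-B_0$. By Lemma 6, the equilibrium $\hat\pi$ of $B_0$ satisfies
$$G_A(\nu,\hat\pi)=\langle\nu,E\hat\pi\rangle-\eta^{-1}\mathrm{KL}(\nu\|\hat\pi).$$
Since $\langle\hat\pi,E\hat\pi\rangle=0$, Pinsker's inequality bounds this by
$$\min\{\|E\|_\infty,\ \eta\|E\|_\infty^2/2\}\le\epsilon/2+\kappa\|E\|_\infty^2/2 .$$
By Definition 3 and Lemma 5(b), $\mathbb E_x\|E\|_\infty^2\le d(\lambda+24L/n)$ with probability at least $1-\delta$. The claim follows because $(\iota/R)^p\ge70^{-5}$. ∎

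### B.4 Details of Example 1

1. We have $[\Delta]_\mu\le\|\Delta\|_\infty$, so $u\le d$. The designs $\mathrm{Unif}\otimes\mu$ and $\mathrm{Unif}\otimes\mathrm{Unif}$ give the other two bounds.

2. Fix $x$. For $i=1,\dots,n$, choose the pair $\zeta_i$ that maximizes $\max_\Delta\Delta(\zeta)^2/(1+\sum_{j<i}\Delta(\zeta_j)^2)$. These maxima are nonincreasing and sum to at most $d_{\rm pt}(n)$, so the last is at most $d_{\rm pt}(n)/n$. For $\rho$ uniform on the chosen pairs, this gives $\|\Delta\|_\infty^2\le d_{\rm pt}(n)(1/n+\|\Delta\|_\rho^2)$.

3. The Kiefer–Wolfowitz theorem [7] gives a distribution $\varrho$ on $\mathcal A$ with $\max_a\langle\phi(x,a),\theta\rangle^2\le r\,\mathbb E_{a\sim\varrho}\langle\phi(x,a),\theta\rangle^2$ for all $\theta$. Use the designs $\varrho\otimes\mu$ and $\varrho\otimes\varrho$.

4. Take one prompt. Let $\mathcal P$ contain the constant $1/2$ and, for each pair $a<b$, the function that differs from it only in that $a$ always beats $b$. Visit the $\binom K2$ pairs in turn with (nearly) deterministic policies. Each visit adds a constant to both eluder sums.

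## C Proof of the Lower Bound

**Construction.** Let $\mathcal A=[K]$, $q=\epsilon/\bar\epsilon$ and $\theta=6k^2\bar\epsilon\le1/32$. With probability $1-q$, the prompt is a null prompt on which all preferences equal $1/2$. Otherwise it is an *ordinary* prompt $x=(x_1,\dots,x_k)$, where the $x_i:[M]\to[K]$ are independent, uniformly random functions. We also set $x_0\equiv1$.

A model is indexed by keys $\omega_1,\dots,\omega_k\in[M]$. We add a dummy key $\omega_0$, and draw all keys independently and uniformly. At an ordinary prompt, put $v_i=x_i(\omega_i)$, and call $\{v_{i-1},v_i\}$ *edge $i$*. Define
$$A=\theta\cdot\mathrm{clip}_{[-1,1]}\Big(\tfrac1k\big(e_{v_0}\mathbf 1^\top-\mathbf 1e_{v_0}^\top\big)+\sum_{i=1}^k\big(e_{v_i}e_{v_{i-1}}^\top-e_{v_{i-1}}e_{v_i}^\top\big)\Big),$$
where $e_a$ is a standard basis vector and clipping is entrywise.

Let $K_*=K$ in part (a) and $K_*=K^2$ in part (b). Set
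$$m=\Big\lfloor\frac{\log M}{132\theta^2}\Big\rfloor\ge\max\Big\{6\log M,\ \frac{\log M}{200\theta^2}\Big\}.$$
We show that a learner with $N\le mK_*/(64q)$ succeeds with probability less than $1/2$. This proves both parts, because
$$\frac{mK_*}{64q}\ge\frac{cK_*\log(M^k)}{k^5\,\bar\epsilon\,\epsilon}.$$

**Step 1: a good policy must find the end of the path.** Suppose $v_0,\dots,v_k$ are distinct. This fails with probability at most $k^2/K\le1/128$ over ordinary prompts. Then no clipping occurs. For $\nu$ uniform on $v_0,\dots,v_{k-1}$, the sum telescopes:
$$\langle\nu,A\pi\rangle=\frac\theta k\Big(\frac1k-\pi(v_{k-1})-\pi(v_k)\Big).$$
Also $h(\nu)\le\bar\epsilon$ and $h(\pi)\ge0$, and the gap at every prompt is nonnegative.

Let $f_i(w)=\mathbb E[\hat\pi(x_i(w)\mid x)]$, where the expectation is over an ordinary prompt. If $f_{k-1}(\omega_{k-1})$ and $f_k(\omega_k)$ are both at most $1/(8k)$, then
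$$\mathrm{Gap}(\hat\pi)\ge q\Big(\frac{\theta}{2k^2}-\bar\epsilon\Big)=2\epsilon .\tag{8}$$

For any fixed policy, fewer than $K$ keys $w$ have $f_i(w)>1/(8k)$. To see this, take $K$ distinct keys, and let $n_a$ be the number that $x_i$ maps to $a$. The average of $f_i$ over these keys is at most
$$\frac1K\mathbb E\max_an_a\le\frac1K\Big(\mathbb E\sum_an_a^2\Big)^{1/2}\le\sqrt{2/K}\le\frac1{8k}.$$

**Step 2: few keys agree with any list of queries.** Draw all $N$ prompts in advance. By Markov's inequality, with probability at least $7/8$, at most $mK_*/8$ of them are ordinary. Condition on their positions.

Consider an index $i\in\{1,2\}$ in part (a), or $2\le i\le k$ in part (b). Fix a matching of $K^3$ key pairs $(w,w')\in[M]^2$, meaning that the first coordinates are distinct and so are the second. At an ordinary prompt, the *load* of $\{a,b\}$ is the number of matched pairs with $\{x_{i-1}(w),x_i(w')\}=\{a,b\}$. It is binomial, with $K^3$ trials and success probability at most $2/K_*$. Since $K\ge512$,
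$$\mathbb E\,e^{\text{maximum load}}\le K^2e^{2(e-1)K^3/K_*}\le e^{4K^3/K_*}.$$
Hence the maximum loads of the ordinary prompts sum to at least $K^3m$ with probability at most $e^{-K^3m/2}\le M^{-3K^3}$. There are at most $kM^{2K^3}$ choices of index and matching. So, except with probability $kM^{-K^3}$, this happens for none of them.

Fix a sequence of prompts with this property. For any list of queries, at most one per prompt, call $(w,w')$ *frequent* if at least $m$ queries at ordinary prompts equal $\{x_{i-1}(w),x_i(w')\}$. The frequent pairs contain no matching of size $K^3$. The endpoints of a maximal matching cover all of them. Therefore
$$\text{at most a fraction }2K^3/M\text{ of all key pairs are frequent.}\tag{9}$$

**Step 3: the learner cannot skip ahead.** A query *hits* edge $i$ if it equals that edge at its prompt. In part (b), a hit on edge $i$ during batch $r$ is *early* if $i>r$. In part (a), we treat each query as its own batch and call every hit early.

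Stop the run as soon as a submitted batch brings some edge to at least $m$ early hits, before that batch is answered. Define the following events.

- For $i\ge1$, $\mathcal E_i$ is the event that the run is stopped and edge $i$ has at least $m$ early hits. In part (b), $\mathcal E_1$ is empty.
- $\mathcal E_0$ is the event that the run is never stopped and $\max\{f_{k-1}(\omega_{k-1}),f_k(\omega_k)\}>1/(8k)$.

By (8), the learner can succeed only if one of these events occurs.

For $i\ge1$, let $\mathbb Q_i$ be the law of the keys and the run when the terms for edges $i-1$, $i$ and $i+1$, where they exist, are deleted from $A$. Under $\mathbb Q_i$, the complete list of queries is independent of $(\omega_{i-1},\omega_i)$. So (9) gives $\mathbb Q_i(\mathcal E_i)\le2K^3/M$.

For $\mathbb Q_0$, delete edges $k-1$ and $k$. The output is then independent of $(\omega_{k-1},\omega_k)$. So Step 1 gives $\mathbb Q_0(\mathcal E_0)\le2K/M$.

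On $\mathcal E_i$, every answered query that hits a deleted edge is an early hit on that edge. This is immediate in part (a). In part (b) with $i\ge1$, the stopping batch has index at most $i-1$, so all answered batches have index at most $i-2$. For $i=0$, it holds because $k-1>R$. Thus, on $\mathcal E_i$, fewer than $3m$ answered queries have different label distributions under the true law $\mathbb P$ and under $\mathbb Q_i$.

For each such query, the two Bernoulli means lie in $[1/4,3/4]$ and differ by at most $2\theta$. Their $\chi^2$-divergence is therefore at most $22\theta^2$. Let $Z$ be the likelihood ratio of the labels revealed so far, and let $n'$ count those labels whose distributions differ. Then $Z^2e^{-22\theta^2n'}$ is a supermartingale under $\mathbb Q_i$. By optional stopping and the Cauchy–Schwarz inequality,
$$\mathbb P(\mathcal E_i)=\mathbb E_{\mathbb Q_i}[Z\mathbf 1_{\mathcal E_i}]\le e^{33\theta^2m}\sqrt{\mathbb Q_i(\mathcal E_i)}\le M^{1/4}\sqrt{2K^3/M}\le\sqrt2\,K^{-3/2}.$$
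The probability of success, averaged over the keys, is at most
$$\tfrac18+kM^{-K^3}+(k+1)\sqrt2\,K^{-3/2}<\tfrac12 .$$
This proves Theorem 3. ∎

## D Technical Lemmas

Both lemmas are standard. We include proofs to fix the constants.

**Lemma 5 (Square-Loss Estimation).** *Under Assumption 1, each of the following holds with probability at least $1-\delta$.*

*(a) If sample $i$ is drawn from a design $\rho^{(i)}$ fixed in advance, the least-squares estimate satisfies $\sum_i\mathbb E_x\|\hat P-P^*\|^2_{\rho^{(i)}}\le3L$.*

*(b) If batch $j$ has $m_j$ samples from an adaptively chosen design $\rho_j$, then $\sum_jm_j\,\mathbb E_x\|\bar A_j-A\|_j^2\le6L$.*

*Proof.* Let $F$ be a $[0,1]$-valued function fixed before a sample $(\zeta,y)$ is drawn, and put $f=(F-P^*)(\zeta)$. The excess loss is
$$X=(F(\zeta)-y)^2-(P^*(\zeta)-y)^2=f^2+2f\,(P^*(\zeta)-y).$$
By Hoeffding's lemma, $\mathbb E[e^{-X}\mid\zeta]\le e^{-f^2/2}\le1-f^2/3$. Hence $\mathbb Ee^{-X}\le\exp(-\mathbb Ef^2/3)$. For any predictable sequence of functions, Markov's inequality applied to the resulting supermartingale gives, with probability at least $1-\delta$,
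$$\tfrac13\sum_i\mathbb E[f_i^2\mid\text{past}]\le\sum_iX_i+\log(1/\delta).$$

For (a), take a union bound over $\mathcal P$, and note that $\hat P$ has nonpositive total excess loss.

For (b), the map $t\mapsto e^{-(t-y)^2/2}$ is concave on $[0,1]$. So at sample $i$, the total exponential weight is multiplied by at most $e^{-(F_i(\zeta_i)-y_i)^2/2}$. The total weight starts at $|\mathcal P|$ and is always at least the weight of $P^*$. This gives $\sum_iX_i\le2\log|\mathcal P|$. Jensen's inequality within each batch completes the proof. ∎

**Lemma 6 (Gibbs Identity).** *Let $\Phi(\nu)=\langle\nu,f\rangle-\sum_ic_i\mathrm{KL}(\nu\|q_i)$, where each $q_i$ has full support, $c_i\ge0$ and $\bar c=\sum_ic_i>0$. The maximizer of $\Phi$ is $\nu^+\propto(e^f\prod_iq_i^{c_i})^{1/\bar c}$, and for every $\nu$,*
$$\Phi(\nu)=\Phi(\nu^+)-\bar c\,\mathrm{KL}(\nu\|\nu^+).$$

*Proof.* Expanding the logarithms shows that $\Phi(\nu)+\bar c\,\mathrm{KL}(\nu\|\nu^+)$ does not depend on $\nu$. ∎
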